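\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\Su}{\mathcal S}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\br}{\mathbf r}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Portmanteau test for the asymmetric power GARCH model with unknown power: three support points and a growing number of lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared residual portmanteau test for the asymmetric power GARCH$(p,q)$ model with estimated power is known to be valid for a fixed number of lags, when the innovation has a positive density near zero and eleven support points of one sign. We show that three support points, with both signs present, are enough, and that this condition is necessary when $p\ge1$. The asymptotic covariance matrix is then nonsingular uniformly in the number of lags. Under a fourth moment only, a recentred statistic is approximately chi-squared uniformly over any $o(n)$ lags. We also find the exact range of lags for the original statistic: $o(n^{2/3})$ with five moments, and $O(n^{(2r-8)/(8-r)})$ over the class of laws with $r\in[4,5)$ moments.
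\end{abstract}

\section{Introduction}

In the ARCH and GARCH models of Engle (1982) and Bollerslev (1986), volatility responds to the size of past returns and ignores their sign. In stock markets, however, a fall usually raises volatility more than a rise does. The asymmetric power GARCH (APGARCH) model of Ding, Granger and Engle (1993) allows for this leverage effect and has a free power $\delta>0$. For $p\ge0$ and $q\ge1$ it reads
\begin{equation}\label{model}
\ve_t=\zeta_t\eta_t,\qquad
\zeta_t^\delta=\omega_0+\sum_{i=1}^q\big\{\alpha_{0i}^+(\ve_{t-i}^+)^\delta+\alpha_{0i}^-(-\ve_{t-i}^-)^\delta\big\}+\sum_{j=1}^p\beta_{0j}\zeta_{t-j}^\delta ,
\end{equation}
with $x^+=\max(x,0)$ and $x^-=\min(x,0)$. We work throughout under

\medskip
\textbf{A0:} the $\eta_t$ are iid, $\E\eta_t^2=1$ and $\kappa_\eta:=\E\eta_t^4<\infty$.
\medskip

A fitted model is commonly checked by a portmanteau test in the manner of Box and Pierce (1970) and Ljung and Box (1978). For volatility models the test uses the first $m$ autocovariances of the squared residuals (Li and Mak, 1994; Berkes, Horv\'ath and Kokoszka, 2003b). Carbon and Francq (2011) treated model \eqref{model} with $\delta$ known. Boubacar Ma\"inassara, Kadmiri and Saussereau (2022), henceforth BKS, treated the case where $\delta$ is estimated. Their Theorems 3.1 and 3.2 give, for fixed $m$, a nonsingular normal limit for the autocovariances and a $\chi^2_m$ limit for the statistic. They assume that $\eta_t$ has eleven support points of one sign. They also assume a positive density near zero, which comes from the estimation theory of Hamadeh and Zako\"ian (2011).

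The $d$-variate extension of Boubacar Ma\"inassara, Kadmiri and Saussereau (2024) keeps the density and requires more than $11d+1$ values of each sign. Other work covers covariates and boundary parameters with a known power (Ben and Jiang, 2020), ARCH$(\infty)$ models (Royer, 2021), and heavy tails by means of transformed residuals (Chen and Zhu, 2015; Zheng, Li and Li, 2018). To our knowledge, all these results keep $m$ fixed. White noise tests with $m\to\infty$ were studied by Hong (1996), Shao (2011) and Xiao and Wu (2014). They require at least four moments of the tested series, which here means eight moments of $\eta_t$, and they do not cover APGARCH residuals.

We weaken the hypotheses of BKS and strengthen their conclusions. Both the density and the eleven points are replaced by

\medskip
\textbf{A1:} the support $\Su$ of $\eta_t$ has at least three points, $\P(\eta_t>0)>0$ and $\P(\eta_t<0)>0$.
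\medskip

\noindent A condition of this kind is used to identify the model when $\delta$ is known (Hamadeh and Zako\"ian, 2011). We prove that neither estimating $\delta$ nor testing requires more. The main step shows that no nontrivial combination of the derivatives of $\log\zeta_t^2$ is a linear series in the past values of $\eta_t^2-1$. This bounds the asymptotic covariance matrix from below uniformly in $m$, and allows $m$ to grow with the sample size $n$.

Section \ref{sec:qml} gives the properties of the quasi-maximum likelihood estimator (QMLE) under \textbf{A1}. Section \ref{sec:test} contains the results on the test. All proofs are in Section \ref{sec:proofs}.

\section{Quasi-maximum likelihood estimation without a density}\label{sec:qml}

Write $\vt=(\omega,\alpha_1^+,\dots,\alpha_q^+,\alpha_1^-,\dots,\alpha_q^-,\beta_1,\dots,\beta_p,\tau)'$ for a point of $\Delta\subset(0,\infty)\times[0,\infty)^{2q+p}\times(0,\infty)$. The true value $\vt_0$ has last coordinate $\delta$. Put $\mathcal A^\pm_\vt(z)=\sum_i\alpha_i^\pm z^i$ and $\mathcal B_\vt(z)=1-\sum_j\beta_jz^j$. Let $\zeta_t(\vt)$ be the stationary solution of
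\begin{equation}\label{rec}
\zeta_t^\tau(\vt)=\omega+\sum_{i=1}^q\big\{\alpha_i^+(\ve_{t-i}^+)^\tau+\alpha_i^-(-\ve_{t-i}^-)^\tau\big\}+\sum_{j=1}^p\beta_j\zeta_{t-j}^\tau(\vt),
\end{equation}
and let $\tilde\zeta_t(\vt)$ follow the same recursion for $t\ge1$ from fixed initial values. A QMLE $\hat\vt_n$ is a measurable minimizer over $\Delta$ of $\sum_{t=1}^n\{\ve_t^2/\tilde\zeta_t^2(\vt)+\log\tilde\zeta_t^2(\vt)\}$. Our remaining assumptions are also made by BKS.

\medskip
\textbf{A2:} $\Delta$ is compact.

\textbf{A3:} $\sum_j\beta_j<1$ on $\Delta$, and the top Lyapunov exponent of the model (see \eqref{state}) is negative.

\textbf{A4:} the three polynomials $\mathcal A^+_{\vt_0}$, $\mathcal A^-_{\vt_0}$, $\mathcal B_{\vt_0}$ have no common root.

\textbf{A5:} $\vt_0$ is an interior point of $\Delta$, so that all its coordinates are positive.
\medskip

From now on $(\ve_t)$ is the non-anticipative stationary solution of \eqref{model}. Set
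\[
s_t=\eta_t^2-1,\qquad \sigma^2=\kappa_\eta-1,\qquad d_t=\frac{\partial\log\zeta_t^2(\vt_0)}{\partial\vt},\qquad J=\E[d_td_t'].
\]
Assumption \textbf{A1} implies $\sigma^2>0$.

\begin{thm}\label{th:qml}
Assume \textbf{A0} and \textbf{A2}--\textbf{A5}.

(a) Under \textbf{A1}, the matrix $J$ is nonsingular, $\hat\vt_n\to\vt_0$ almost surely, and
\begin{equation}\label{bahadur}
\sqrt n(\hat\vt_n-\vt_0)=J^{-1}\frac1{\sqrt n}\sum_{t=1}^ns_td_t+\oP(1)\law\mathcal N(0,\sigma^2J^{-1}).
\end{equation}

(b) If $p\ge1$ and \textbf{A1} fails, then $\zeta_t(\vt)=\zeta_t$ a.s.\ for all $\vt$ on a segment through $\vt_0$, and $J$ is singular.
\end{thm}

Hamadeh and Zako\"ian (2011) obtained (a) under the density assumption. Identification of the power is also considered by Bardet, Boularouk and Djaballah (2017), for the Laplacian QMLE.

\section{Portmanteau test}\label{sec:test}

All statements are under the null hypothesis that \eqref{model} holds. Let $\hat s_t=\ve_t^2/\tilde\zeta_t^2(\hat\vt_n)-1$ and $\hat d_t=\partial\log\tilde\zeta_t^2(\hat\vt_n)/\partial\vt$. For $h\ge1$ define
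\[
\hat r_h=\frac1n\sum_{t=h+1}^n\hat s_t\hat s_{t-h},\qquad c_h=-\E[s_{t-h}d_t],\qquad \hat c_h=-\frac1n\sum_{t=h+1}^n\hat s_{t-h}\hat d_t .
\]
Let $\hat\br_m=(\hat r_1,\dots,\hat r_m)'$, and let $C_m$ and $\hat C_m$ have rows $c_h'$ and $\hat c_h'$, $1\le h\le m$.

\begin{thm}\label{th:cov}
Under \textbf{A0}--\textbf{A5}, for each fixed $m$,
\[
\sqrt n\,\hat\br_m\law\mathcal N(0,D_m),\qquad D_m=\sigma^4I_m-\sigma^2C_mJ^{-1}C_m' .
\]
Moreover $\inf_{m\ge1}\lambda_{\min}(D_m)>0$.
\end{thm}

When $p\ge1$, Assumption \textbf{A1} cannot be weakened: without it $D_m$ is not defined, by Theorem \ref{th:qml}(b).

Put $\hat\sigma^2=n^{-1}\sum_t(\hat s_t+1)^2-1$, $\hat J=n^{-1}\sum_t\hat d_t\hat d_t'$ and $\hat D_m=\hat\sigma^4I_m-\hat\sigma^2\hat C_m\hat J^{-1}\hat C_m'$. The statistic of BKS and its recentred version are
\[
Q_m=n\,\hat\br_m'\hat D_m^{-1}\hat\br_m,\qquad
Q_m^*=Q_m+m-\frac{\hat S_m}{\hat\sigma^4},\qquad\text{where }\
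\hat S_m=\frac1n\sum_{h=1}^m\sum_{t=h+1}^n\hat s_t^2\hat s_{t-h}^2 .
\]
Both are set to zero if an inverse does not exist. Removing the diagonal of a quadratic form is a familiar device; see Hong and Lee (2005) and Chen and Qin (2010). For $1\le m_n<n$ let
\[
\mathcal K_n(Q)=\max_{1\le m\le m_n}\ \sup_{x}\big|\P(Q_m\le x)-\P(\chi_m^2\le x)\big|,
\]
and define $\mathcal K_n(Q^*)$ in the same way.

\begin{thm}\label{th:unif}
Under \textbf{A0}--\textbf{A5}, for fixed $m$ we have $Q_m\law\chi^2_m$ and $Q_m^*-Q_m=\oP(1)$. For every sequence $m_n=o(n)$,
\[
\mathcal K_n(Q^*)\longrightarrow0 .
\]
\end{thm}

Thus the test that rejects when $Q_m^*$ exceeds the $(1-\alpha)$-quantile of $\chi_m^2$ has asymptotic level $\alpha$ for any deterministic choice $m=o(n)$. It needs no moment beyond the one that appears in $D_m$. For $Q_m$ itself, the admissible number of lags depends on the tails of $\eta_t$.

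\begin{thm}\label{th:range}
(a) Assume \textbf{A0}--\textbf{A5} and $\E|\eta_t|^5<\infty$. Then $\mathcal K_n(Q)\to0$ if and only if $m_n=o(n^{2/3})$. If $m/n^{2/3}\to c\in(0,\infty)$, then
\[
(Q_m-m)/\sqrt{2m}\law\mathcal N\big(-\sqrt{c^3/8},\,1\big).
\]

(b) Let $4\le r<5$ and $\nu=(2r-8)/(8-r)$. If $m_n=O(n^\nu)$, then $\mathcal K_n(Q)\to0$ under \textbf{A0}--\textbf{A5} and $\E|\eta_t|^r<\infty$.

(c) With $r$ and $\nu$ as in (b), suppose that $m_n/n^\nu$ is unbounded. There is a symmetric law satisfying \textbf{A0}, with a positive density near zero and $\E|\eta_t|^r<\infty$, for which $\limsup_n\mathcal K_n(Q)\ge1/2$ whenever \textbf{A2}--\textbf{A5} hold.
\end{thm}

The case $r=4$ of (c) shows that, under the assumptions of BKS alone, no unbounded sequence $m_n$ is admissible for $Q_m$ for all innovation laws. Some correction is therefore needed in Theorem \ref{th:unif}.

\section{Appendix: Proofs}\label{sec:proofs}

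The constants $K>0$ and $\rho\in(0,1)$, and the a.s.\ finite variable $\Xi$, may change from line to line. Vectors and matrices carry the Euclidean norm, $\|\cdot\|_b$ is the $L^b$ norm, and $\F_t=\sigma(\eta_j,\,j\le t)$. For martingale differences $Z_i$ we use the inequalities of von Bahr and Esseen (1965) and of Burkholder:
\begin{equation}\label{mart}
\E\Big|\sum Z_i\Big|^b\le2\sum\E|Z_i|^b\quad(1\le b\le2),\qquad
\Big\|\sum Z_i\Big\|_4^2\le K\sum\|Z_i\|_4^2 .
\end{equation}

\subsection{Stationarity and technical bounds}

Let $\ell=\max(p,q)$, $V_t=\zeta_t^\delta$ and $a_i(x)=\alpha_{0i}^+(x^+)^\delta+\alpha_{0i}^-(-x^-)^\delta+\beta_{0i}$, where missing coefficients are zero. Then $V_t=\omega_0+\sum_{i\le\ell}a_i(\eta_{t-i})V_{t-i}$. Equivalently,
\begin{equation}\label{state}
V_t=\omega_0+X_{t-1}^{(1)},\qquad X_t^{(j)}=a_j(\eta_t)V_t+X_{t-1}^{(j+1)}\quad(1\le j\le\ell),\qquad X_t^{(\ell+1)}=0 .
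\end{equation}
This is an affine recursion for $X_t\in[0,\infty)^\ell$. Its matrix $A(\eta_t)$ has first column $(a_j(\eta_t))_j$, ones on the superdiagonal and zeros elsewhere. Assumption \textbf{A3} refers to the top Lyapunov exponent of $(A(\eta_t))$. Its negativity is the necessary and sufficient condition for strict stationarity, as in Bougerol and Picard (1992), so it does not depend on the Markov representation used.

Choose $k$ with $\E\log\|A(\eta_k)\cdots A(\eta_1)\|<0$. A small enough power of this norm has mean less than one. By independence, as in Berkes, Horv\'ath and Kokoszka (2003a), there is thus $\varsigma>0$ with
\begin{equation}\label{contract}
\E\|A(\eta_j)\cdots A(\eta_1)\|^\varsigma\le K\rho^j\quad(j\ge1),\qquad \E V_t^\varsigma<\infty .
\end{equation}

Put $f_t(\vt)=\log\zeta_t^2(\vt)$, $\tilde f_t(\vt)=\log\tilde\zeta_t^2(\vt)$ and $\Psi_t=\partial^2f_t(\vt_0)$. Bounds similar to (a) and (b) below appear in Hamadeh and Zako\"ian (2011). We give proofs to make clear that no density is used.

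\begin{lem}\label{lem:tech}
Under \textbf{A0}, \textbf{A2}, \textbf{A3} and \textbf{A5}, there are a closed ball $\mathcal V\subset\Delta$ centred at $\vt_0$ and stationary $\F_{t-1}$-measurable variables $Y_t\ge e$, with a finite moment of some positive order, such that:

(a) $\sup_{\mathcal V}\|\partial^jf_t\|\le K(\log Y_t)^j$ for $j=1,2,3$;

(b) $(1+\ve_t^2)\{\sup_\Delta|f_t-\tilde f_t|+\sup_{\mathcal V}\|\partial^j(f_t-\tilde f_t)\|\}\le\Xi\rho^t$ for $j=1,2$ and $t\ge1$;

(c) if $Z_t$ is $B_t:=(\log Y_t)^3$, or an entry of $d_t$ or of $\Psi_t$, then $Z_t$ has all moments and $\|Z_t-\E[Z_t\mid\eta_{t-1},\dots,\eta_{t-L}]\|_2\le K\rho^L$ for all $L\ge1$.
\end{lem}

\begin{proof}
(a) Let $\phi_k^\pm$ be the coefficient of $z^k$ in $\mathcal A_\vt^\pm/\mathcal B_\vt$. Then
\begin{equation}\label{archinf}
\zeta_t^\tau(\vt)=\frac{\omega}{\mathcal B_\vt(1)}+\sum_{k\ge1}\big\{\phi_k^+(\ve_{t-k}^+)^\tau+\phi_k^-(-\ve_{t-k}^-)^\tau\big\},
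\end{equation}
and $\phi_k^\pm\le K\rho_0^k$ on $\Delta$ for some $\rho_0<1$. Each $\phi_k^\pm$ is a polynomial of degree at most $k$ with nonnegative coefficients. Hence $\|\partial^j\phi_k^\pm\|\le Kk^j\phi_k^\pm$ on a ball $\mathcal V$ where all coordinates are bounded away from zero. Let $\tau_1=\max_\Delta\tau$, choose $\rho_1<1$ with $\rho_0\rho_1^{-\tau_1}<1$, and set $Y_t=e+\sum_{k\ge1}\rho_1^k|\ve_{t-k}|$.

A derivative of order $j$ of the $k$th term of \eqref{archinf} is bounded by that term times $K(k+|\log|\ve_{t-k}||)^j$. The terms with $|\ve_{t-k}|\le1$ contribute at most $K$ in total. For the others, use $|\ve_{t-k}|\le\rho_1^{-k}Y_t$. Those with $k\le K_0\log Y_t$ contribute at most $K(\log Y_t)^j\zeta_t^\tau(\vt)$. The rest contribute at most
\[
KY_t^{\tau_1}\sum_{k>K_0\log Y_t}k^j(\rho_0\rho_1^{-\tau_1})^k,
\]
which is bounded if $K_0$ is large. Since $K^{-1}\le\zeta_t^\tau(\vt)\le KY_t^{\tau_1}$ and $f_t=(2/\tau)\log\zeta_t^\tau$, (a) follows.

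(b) The difference $x_t=\zeta_t^\tau(\vt)-\tilde\zeta_t^\tau(\vt)$ satisfies $x_t=\sum_j\beta_jx_{t-j}$ for $t>q$. So $x_t$ on $\Delta$, and its first two derivatives on $\mathcal V$, are bounded by $\Xi\rho^t$. Both volatilities are bounded below. The claim follows from the bounds in (a), because $Y_t$ and $|\ve_t|$ grow a.s.\ at most polynomially in $t$.

(c) We use a coupling as in Wu and Shao (2004). For $Z_t=g(\eta_t,\eta_{t-1},\dots)$, let $Z_t^{[L]}$ be obtained by replacing $(\eta_{t-j})_{j>L}$ with an independent copy. Consider the class of $Z_t$ for which $\E|Z_t|^\varsigma<\infty$ and $\E|Z_t-Z_t^{[L]}|^\varsigma\le K\rho^L$ for some $\varsigma>0$. It contains $\eta_t$, and it contains $V_t$ by \eqref{contract}.

By subadditivity of small powers and H\"older's inequality, the class is closed under sums, products and filters with geometrically decreasing coefficients. It is also closed under maps satisfying $|\varphi(x)-\varphi(y)|\le K|x-y|^c(1+|x|+|y|)^K$, $c>0$, on the range of the variable. It therefore contains $\ve_t$, $B_t$ and, by \eqref{archinf}, the entries of $d_t$ and $\Psi_t$. By (a), $B_t$, $d_t$ and $\Psi_t$ have all moments, so interpolation gives $\|Z_t-Z_t^{[L]}\|_2\le K\rho^L$ for them. Conditioning on $\F_t$ ends the proof.
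\end{proof}

\subsection{Nondegeneracy under three support points}

\begin{propo}\label{prop:key}
Assume \textbf{A0}--\textbf{A5}.

(a) If $\vt\in\Delta$ and $\zeta_t(\vt)=\zeta_t$ a.s., then $\vt=\vt_0$.

(b) If $\dot\vt\in\mathbb R^{2q+p+2}$ and $\dot\vt'd_t$ lies in the closed linear span of $\{s_{t-h}:h\ge1\}$ in $L^2$, then $\dot\vt=0$.
\end{propo}

\begin{proof}
We often assign values to finitely many consecutive innovations in an almost sure identity. This is legitimate because all our expressions are continuous in these innovations once the earlier ones are fixed. By Fubini's theorem, for almost every earlier past, the identity then holds for \emph{all} assigned values in $\Su$.

By \textbf{A1}, there are $x_1,x_2\in\Su$ on the same closed half-line with $|x_1|<|x_2|$. Then $a_i(x_1)\le a_i(x_2)$ for all $i$, and $a:=a_1(x_1)<a^*:=a_1(x_2)$. Write
\[
V_t=V_{t-1}\{U_t+a_1(\eta_{t-1})\},\qquad
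U_t=\frac{\omega_0+\sum_{i\ge2}a_i(\eta_{t-i})V_{t-i}}{V_{t-1}} .
\]
The variable $U_t$ is positive and $\F_{t-2}$-measurable.

\step{(i) Linear independence.}
Suppose that $v_0+\sum_{k\ge1}\{v_k^+(\ve_{t-k}^+)^\delta+v_k^-(-\ve_{t-k}^-)^\delta\}=0$ a.s., with $v_k^\pm=O(\rho^k)$. We recall the usual argument that all the coefficients vanish. If $k$ is the first index with $(v_k^+,v_k^-)\ne0$, then $v_k^+(x^+)^\delta+v_k^-(-x^-)^\delta$ is constant on $\Su$. Comparing $x_1$ and $x_2$ shows that the coefficient of their half-line is zero, so the constant is zero. A support point of the opposite sign shows that the other coefficient is zero, a contradiction.

\step{(ii) Proof of (a).}
Let $c=\tau/\delta$, so that $\zeta_t^\tau(\vt)=V_t^c$. Divide \eqref{rec} by $V_{t-1}^c$ and subtract the identities for $\eta_{t-1}=x_2$ and $\eta_{t-1}=x_1$. This shows that $(U_t+a^*)^c-(U_t+a)^c$ is a.s.\ constant.

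If $c\ne1$, this expression is strictly monotone in $U_t$, so $U_t$ equals a constant $U$. Then $\log V_t=\log V_{t-1}+\log\{U+a_1(\eta_{t-1})\}$, and the two summands are independent. By stationarity, the characteristic function of the second equals one near zero. This contradicts $a<a^*$. Hence $\tau=\delta$.

Now (i) and \eqref{archinf} give $\mathcal A_\vt^\pm\mathcal B_{\vt_0}=\mathcal A_{\vt_0}^\pm\mathcal B_\vt$ and equality of the constant terms. By \textbf{A4}, $\mathcal B_{\vt_0}$ divides $\mathcal B_\vt$. Since $\mathcal B_{\vt_0}$ has degree $p$ and both equal one at zero, they coincide. Thus $\vt=\vt_0$.

\step{(iii) Reduction of (b) to a scalar identity.}
Denote the coordinates of $\dot\vt$ by dots. Put $\mu=\dot\tau/\delta$ and $G_t=(\delta/2)\dot\vt'd_t$. By hypothesis $G_t=\sum_{h\ge1}g_hs_{t-h}$ with $\sum g_h^2<\infty$, and the series converges almost surely. The derivative of $\zeta_t^\tau(\vt)$ at $\vt_0$ in the direction $\dot\vt$ is $V_t(G_t+\mu\log V_t)$. Differentiating \eqref{rec} gives
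\[
V_t(G_t+\mu\log V_t)=\dot\omega+\sum_{i=1}^\ell V_{t-i}\big\{b_i(\eta_{t-i})+\mu a_i(\eta_{t-i})\log V_{t-i}+\beta_{0i}G_{t-i}\big\},
\]
where $b_i(x)=\dot\alpha_i^+(x^+)^\delta+\dot\alpha_i^-(-x^-)^\delta+\dot\beta_i+\dot\tau\{a_i(x)-\beta_{0i}\}\log|x|$, extended by continuity at zero. Divide by $V_{t-1}$. The terms $\mu a_1(\eta_{t-1})\log V_{t-1}$ cancel, and we find that
\[
\{U_t+a_1(\eta_{t-1})\}\big[G_t+\mu\log\{U_t+a_1(\eta_{t-1})\}\big]-b_1(\eta_{t-1})
\]
is $\F_{t-2}$-measurable. Equating its values at $\eta_{t-1}=x_1$ and $\eta_{t-1}=x_2$ yields
\begin{equation}\label{additive}
F(U_t)=\sum_{h\ge2}g_hs_{t-h},
\end{equation}
where, for a deterministic constant $k_0$,
\[
(a^*-a)F(y)=k_0-g_1(x_2^2-x_1^2)\,y-\mu\big\{(y+a^*)\log(y+a^*)-(y+a)\log(y+a)\big\}.
\]

Suppose that $(\mu,g_1)\ne(0,0)$. The function $F$ is analytic on $(0,\infty)$. Either $F''$ never vanishes, or $F$ is affine and nonconstant. In both cases $F$ takes each value at most twice. Steps (iv) and (v) derive a contradiction.

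\step{(iv) The case where $p=0$ and $0\in\Su$.}
Set $\eta_1=\dots=\eta_{q-1}=0$. Then $U_{q+1}=\omega_0/\{\omega_0+a_q(\eta_0)V_0\}$. Take $x\in\Su\setminus\{0\}$ and compare $\eta_0=x$ with $\eta_0=0$ in \eqref{additive}:
\[
F\Big(\frac{\omega_0}{\omega_0+a_q(x)V_0}\Big)=F(1)+g_{q+1}x^2\quad\text{a.s.}
\]
So the support of $V_0$ has at most two points. But $q$ zero innovations, followed by none, one or two innovations equal to $x$, produce the three distinct support points
\[
\omega_0,\qquad \omega_0\{1+a_1(x)\},\qquad \omega_0\{1+a_1(x)+a_1(x)^2+a_2(x)\}.
\]

\step{(v) The remaining case.}
Now $a_1>0$ on $\Su$. For $x\in\Su$ let $\lambda(x)>0$ solve $\sum_ia_i(x)\lambda(x)^{-i}=1$. This root increases with $|x|$ on each half-line and $\Su$ is closed, so it has a minimum $\lambda=\lambda(x_0)$ on $\Su$. The function $\psi(x)=\sum_ia_i(x)\lambda^{-i}-1$ is nonnegative on $\Su$, with $\psi(x_0)=0$ and $\psi(x_2)>\psi(x_1)$.

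By \eqref{state}, the nonnegative stationary process $M_t^\circ=\sum_j\lambda^{1-j}X_t^{(j)}$ satisfies $M_t^\circ=\lambda\{M_{t-1}^\circ+\omega_0+\psi(\eta_t)V_t\}$. This forces $\lambda<1$. For $M_t=M_t^\circ-\lambda\omega_0/(1-\lambda)$ we obtain
\begin{equation}\label{M}
M_t=\lambda M_{t-1}+\lambda\psi(\eta_t)V_t .
\end{equation}
Since $M_t\ge\lambda^jM_{t-j}$ for all $j$ and $M_{t-j}$ is bounded below, $M_t\ge0$.

We recover $M_0$ from a long run of one innovation value. Set $\eta_t=x_0$ for $t\ge1$; for each $t$ this assigns finitely many values in \eqref{additive}. The characteristic polynomial of $A(x_0)$ is $z^\ell-\sum_ia_i(x_0)z^{\ell-i}$. As $a_1(x_0)>0$, the root $\lambda$ is simple and all other roots have smaller modulus. A left eigenvector is $(\lambda^{1-j})_j$, and a right eigenvector has a nonzero first coordinate. If $X_\infty$ is the fixed point of the recursion, then $X_t-X_\infty=A(x_0)^t(X_0-X_\infty)$ and $M_0=\sum_j\lambda^{1-j}(X_0^{(j)}-X_\infty^{(j)})$. Therefore, as $t\to\infty$,
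\[
V_t=V_\infty+\{k_1M_0+o(1)\}\lambda^t,\qquad
U_t=\frac{V_t}{V_{t-1}}-a_1(x_0)=U_\infty+\{k_2M_0+o(1)\}\lambda^t .
\]
Here $V_\infty>0$, $U_\infty=1-a_1(x_0)>0$, $k_1\ne0$ and $k_2=k_1(1-1/\lambda)/V_\infty\ne0$ are deterministic. Let $j\ge1$ be the order of the first nonzero derivative of $F$ at $U_\infty$. Then
\begin{equation}\label{limitM}
\lambda^{-jt}\{F(U_t)-F(U_\infty)\}\longrightarrow k_3M_0^j,\qquad k_3\ne0 .
\end{equation}

Fix the innovations up to time $-2$. For a function $\Phi$ of $(\eta_{-1},\eta_0)$, consider the mixed difference $\Phi(x_2,x_2)-\Phi(x_2,x_1)-\Phi(x_1,x_2)+\Phi(x_1,x_1)$. It vanishes for $F(U_t)$, because the right side of \eqref{additive} is additive. By \eqref{limitM} it vanishes for $M_0^j$.

On the other hand, by \eqref{M}, moving $\eta_0$ from $x_1$ to $x_2$ moves $M_0$ across an interval with left endpoint $\lambda M_{-1}+\lambda\psi(x_1)V_0\ge0$ and length $\lambda\{\psi(x_2)-\psi(x_1)\}V_0$. Moving $\eta_{-1}$ from $x_1$ to $x_2$ strictly increases $M_{-1}$ and $V_0$, so it moves this endpoint to the right and strictly lengthens the interval. As $y^j$ is convex and strictly increasing on $[0,\infty)$, the mixed difference of $M_0^j$ is positive. This is the contradiction.

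\step{(vi) End of the proof of (b).}
We have shown that $\mu=g_1=0$. Then $F$ is constant, and \eqref{additive} gives $g_h=0$ for all $h$. So $\dot\tau=0$ and the derivative of \eqref{archinf} in the direction $\dot\vt$ vanishes. By (i), $\dot{\mathcal A}^\pm\mathcal B_{\vt_0}=\mathcal A_{\vt_0}^\pm\dot{\mathcal B}$. By \textbf{A4}, $\mathcal B_{\vt_0}$ divides $\dot{\mathcal B}$, which has degree at most $p$ and vanishes at zero. Hence $\dot{\mathcal B}=0$ and $\dot{\mathcal A}^\pm=0$. The constant term then gives $\dot\omega=0$.
\end{proof}

Define $\Gamma=\sigma^2J-\sum_{h\ge1}c_hc_h'$. The variables $s_{t-h}/\sigma$ are orthonormal, so $\dot\vt'\Gamma\dot\vt$ is $\sigma^2$ times the squared distance from $\dot\vt'd_t$ to their closed span. Proposition \ref{prop:key}(b) therefore gives, in the order of symmetric matrices,
\begin{equation}\label{gap}
\sigma^2J-C_m'C_m\ \ge\ \Gamma\ >\ 0\qquad\text{for all }m .
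\end{equation}
In particular $J$ is nonsingular and $\sup_m\|C_m\|<\infty$.

\subsection{Proof of Theorem \ref{th:qml}}

(a) Given Proposition \ref{prop:key}, we can follow the scheme of Francq and Zako\"ian (2004). By Lemma \ref{lem:tech}(b), we may work with $l_t(\vt)=\ve_t^2e^{-f_t(\vt)}+f_t(\vt)$. This function is continuous and bounded below on $\Delta$ by a constant, and $\E|l_t(\vt_0)|<\infty$. With $R=\zeta_t^2/\zeta_t^2(\vt)$,
\[
\E l_t(\vt)-\E l_t(\vt_0)=\E[R-1-\log R]>0\qquad(\vt\ne\vt_0)
\]
by Proposition \ref{prop:key}(a). By monotone convergence, each $\vt\neq\vt_0$ has a neighbourhood on which the infimum of $l_t$ has mean larger than $\E l_t(\vt_0)$. The ergodic theorem and compactness give strong consistency.

Lemma \ref{lem:tech}(a) gives $\ve_t^2e^{-f_t(\vt)}\le\eta_t^2Y_t^{K\|\vt-\vt_0\|}$ on $\mathcal V$. Hence $\partial^2l_t=(1-\ve_t^2e^{-f_t})\partial^2f_t+\ve_t^2e^{-f_t}\partial f_t\partial f_t'$ has an integrable supremum near $\vt_0$. Its mean at $\vt_0$ is $J$, and $\partial l_t(\vt_0)=-s_td_t$. A Taylor expansion of the score and the central limit theorem for square integrable stationary ergodic martingale differences (Billingsley, 1961) yield \eqref{bahadur}.

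(b) If one sign is absent, $\zeta_t(\vt)$ does not depend on the corresponding $\alpha_1^\pm$. Otherwise $\Su=\{x,-y\}$ with $x,y>0$, and $x^{-\delta}(\ve_t^+)^\delta+y^{-\delta}(-\ve_t^-)^\delta=\zeta_t^\delta$. Adding a small multiple of $(x^{-\delta},y^{-\delta},-1)$ to $(\alpha_{01}^+,\alpha_{01}^-,\beta_{01})$ then leaves $\zeta_t$ the stationary solution of \eqref{rec}. In both cases the direction of the segment is in the kernel of $J$.\qed

\subsection{Proof of Theorem \ref{th:cov}}

Steps (i) and (ii) hold for any sequence $m=o(n)$ and will be used again. Let $r_h$, $\br_m$ and $S_m$ be defined like $\hat r_h$, $\hat\br_m$ and $\hat S_m$, with $s_t$ in place of $\hat s_t$. The $\sqrt n\,r_h$ are centred and uncorrelated, with variance at most $\sigma^4$. Hence
\begin{equation}\label{rsize}
\|\sqrt n\,\br_m\|=\OP(\sqrt m),\qquad \|\sqrt n\,C_m'\br_m\|=\OP(1).
\end{equation}

\step{(i) Approximation of the residuals and initial values.}
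Put $u=\hat\vt_n-\vt_0=\OP(n^{-1/2})$ and $L=\lceil(\log n)^2\rceil$. A bar on $d_t$, $\Psi_t$ or $B_t$ denotes conditional expectation given $\eta_{t-1},\dots,\eta_{t-L}$. By Lemma \ref{lem:tech}(c), with probability tending to one, these variables are within $1/n$ of their barred versions for all $t\le n$.

Let $w_t=(1+\eta_t^2)(1+\bar B_t)$, so that $\E w_t^2\le K$. Since $\max_{t\le n}\log Y_t=\OP(\log n)$, Taylor's formula and Lemma \ref{lem:tech}(a) give, uniformly in $t\le n$,
\begin{equation}\label{taylor}
\frac{\ve_t^2}{\zeta_t^2(\hat\vt_n)}-1=s_t-\eta_t^2\bar d_t'u+\OP(n^{-1})w_t,\qquad
\partial f_t(\hat\vt_n)=\bar d_t+\bar\Psi_tu+\OP(n^{-1})w_t .
\end{equation}
By Lemma \ref{lem:tech}(b), $\hat s_t$ and $\hat d_t$ differ from the left sides by at most $\Xi\rho^t$. All four quantities are $\OP(1)w_t$. Taking moments of order $1$ and $1/2$ respectively shows that
\[
\sum_{t\ge1}\rho^t\Big(\sum_{|h|\le m}w_{t+h}^2\Big)^{1/2}=\OP(\sqrt m),\qquad
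\sum_{t\ge1}\rho^tw_t\sum_{|h|\le m}w_{t+h}^2=\OP(m).
\]
So the initial values change $\sqrt n\,\hat\br_m$ by $\OP(\sqrt{m/n})$, $\hat C_m$ by $\OP(\sqrt m/n)$, $\hat S_m$ by $\OP(m/n)$, and $\hat\sigma^2$ and $\hat J$ by $\OP(1/n)$. These errors are absorbed in every estimate below. We therefore apply \eqref{taylor} directly to $\hat s_t$ and $\hat d_t$.

\step{(ii) Effect of the estimation.}
For $h>L$ the variables $w_t$ and $w_{t-h}$ are independent. For $h\le L$ we use the independence of $\eta_t$ and $\eta_{t-h}$, together with $\max_{t\le n}\bar B_t=\OP(n^c)$ for every $c>0$. With the Cauchy--Schwarz inequality this gives
\begin{equation}\label{ww}
\sum_{h\le m}\Big(\frac1n\sum_tw_tw_{t-h}\Big)^2\le\frac1n\sum_{h\le m}\sum_tw_t^2w_{t-h}^2=\OP(m+n^{1/10}).
\end{equation}
From \eqref{taylor} and \eqref{ww}, and since $n^{-1}\sum_ts_t=\OP(n^{-1/2})$,
\begin{equation}\label{simple}
\hat S_m-S_m=\OP\Big(\frac{m+n^{1/10}}{\sqrt n}\Big),\qquad
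\hat\sigma^2=\frac1n\sum_{t=1}^ns_t^2+\OP(n^{-1/2}),\qquad \hat J=J+\oP(1).
\end{equation}
With $\varrho_m=\sqrt{m/n}+n^{-3/10}$, we claim that
\begin{equation}\label{lin}
\big\|\sqrt n(\hat\br_m-\br_m-C_mu)\big\|+\|\hat C_m-C_m\|=\OP(\varrho_m).
\end{equation}
By \eqref{taylor} and \eqref{ww}, it suffices to show that each of the arrays
\[
\frac1n\sum_ts_t\eta_{t-h}^2\bar d_{t-h},\qquad
c_h+\frac1n\sum_t\eta_t^2\bar d_ts_{t-h},\qquad
c_h+\frac1n\sum_t\bar d_ts_{t-h}\qquad(1\le h\le m)
\]
has Euclidean norm $\OP(\varrho_m)$. The first average consists of martingale differences, so its second moment is at most $K/n$ for every $h$.

Consider the other two. If $h>L$, the centred factor $s_{t-h}$ carries the earliest index of its summand and is independent of the other factors. The summands are thus orthogonal, and the averages again have second moment at most $K/n$. Also, by Bessel's inequality,
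\begin{equation}\label{ctail}
\sum_{h>L}\|c_h\|^2\le\sigma^2\,\E\|d_t-\bar d_t\|^2\le K\rho^L .
\end{equation}
If $h\le L$, the summands are $L$-dependent, bounded in $L^{3/2}$ by H\"older's inequality, and have mean $-c_h+O(\rho^L)$. Split the sum into $L+1$ sums of independent terms and apply \eqref{mart}. The entry at lag $h$ then has $L^{3/2}$ norm at most $KLn^{-1/3}$. These lags contribute $\OP(L^2n^{-1/3})$ in total, which proves \eqref{lin}.

\step{(iii) Limit law and lower bound.}
For fixed $m$, \eqref{lin} and \eqref{bahadur} give
\[
\sqrt n\,\hat\br_m=\frac1{\sqrt n}\sum_{t=1}^ns_t\big\{(s_{t-1},\dots,s_{t-m})'+C_mJ^{-1}d_t\big\}+\oP(1),
\]
which is the representation used by Carbon and Francq (2011) and BKS. The summands are stationary ergodic martingale differences with covariance $D_m$, so the normal limit follows. The matrices $C_mJ^{-1}C_m'$ and $J^{-1/2}C_m'C_mJ^{-1/2}$ have the same nonzero eigenvalues. By \eqref{gap}, $\lambda_{\min}(D_m)\ge\sigma^2\lambda_{\min}(J^{-1/2}\Gamma J^{-1/2})>0$ for all $m$.\qed

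\subsection{Proof of Theorem \ref{th:unif}}

For fixed $m$, \eqref{simple}, \eqref{lin} and the ergodic theorem give $\hat D_m\to D_m$ and $\hat S_m\to m\sigma^4$ in probability. With Theorem \ref{th:cov}, this proves the first two assertions.

Every sequence of lags has a subsequence that is constant or tends to infinity, and $(\chi_m^2-m)/\sqrt{2m}\law\mathcal N(0,1)$ as $m\to\infty$. By P\'olya's theorem it remains to prove that
\begin{equation}\label{goal}
(Q_m^*-m)/\sqrt{2m}\law\mathcal N(0,1)\qquad\text{when }m\to\infty,\ m=o(n).
\end{equation}

\step{(i) Decomposition of the statistic.}
By \eqref{gap}, \eqref{simple} and \eqref{lin}, $\hat\Gamma:=\hat\sigma^2\hat J-\hat C_m'\hat C_m\ge\Gamma/2$ with probability tending to one. On this event $\hat D_m$ is invertible, and Woodbury's identity gives
\[
\hat\sigma^4Q_m=n\|\hat\br_m\|^2+n\,\hat\br_m'\hat C_m\hat\Gamma^{-1}\hat C_m'\hat\br_m .
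\]
Put $W=\sqrt n(\hat C_m-C_m)'\br_m$. By \eqref{rsize} and \eqref{lin},
\[
n\|\hat\br_m\|^2=n\|\br_m\|^2+\OP(1+\varrho_m\sqrt m),\qquad
\sqrt n\,\hat C_m'\hat\br_m=W+\OP(1).
\]
With $T=(n\|\br_m\|^2-S_m)/\sigma^4$ and \eqref{simple}, we get
\[
\hat\sigma^4(Q_m^*-m)=\sigma^4T+\OP(1)\|W\|^2+\oP(\sqrt m).
\]
So \eqref{goal} follows from the next two steps.

\step{(ii) $W=\oP(m^{1/4})$.}
If $m\le\sqrt n$, then $W=\OP(\varrho_m\sqrt m)=\OP(1)$. Assume $m>\sqrt n$. The lags $h\le L$ contribute $\OP(\varrho_L\sqrt L)=\oP(1)$ to $W$, and the $c_h$ with $h>L$ are negligible by \eqref{ctail}. It remains to bound $\sum_{L<h\le m}\hat c_h\sqrt n\,r_h$. By \eqref{taylor},
\[
-\hat c_h=\frac1n\sum_ts_{t-h}\bar d_t+\frac1n\sum_t\big(s_{t-h}\bar\Psi_t-\eta_{t-h}^2\bar d_t\bar d_{t-h}'\big)u+\OP(n^{-1})\frac1n\sum_tw_tw_{t-h}.
\]
The last term contributes $\OP(m/n)$, by \eqref{rsize} and \eqref{ww}.

The matrix that multiplies $u$ has mean $-(1-h/n)\E[d_t]\E[d_t]'$. Its entries have variance at most $KL/n$, because each summand is bounded in $L^2$ and independent of all but $O(L)$ others. Since $\sum_{L<h\le m}(1-h/n)\sqrt n\,r_h=\OP(\sqrt m)$, the middle term contributes $\|u\|\,\OP(\sqrt m+m\sqrt{L/n})=\OP(\sqrt L)$.

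The first term contributes $n^{-3/2}$ times
\[
\sum_{L<h\le m}\ \sum_{1\le i,j\le n-h}s_i\,s_j\,s_{j+h}\,\bar d_{i+h}.
\]
The factor $\bar d_{i+h}$ depends on the window $[i+h-L,i+h-1]$, which lies strictly to the right of $i$. We split the terms into three classes.

\emph{Class 1: $i=j$ or $i=j+h$.} For fixed $i$ these terms sum to $s_i^2\sum_hs_{i+h}\bar d_{i+h}$ and $s_i^2\sum_hs_{i-h}\bar d_{i+h}$. Both inner sums are independent of $s_i$ and have orthogonal terms. The class has $L^1$ norm at most $Kn\sqrt m$.

\emph{Class 2: the other terms for which $j$ or $j+h$ is in the window.} The earliest index $k=\min(i,j)$ occurs only in the factor $s_k$. Its cofactor is $\bar d_{i+h}$ times two factors $s$ with distinct indices, so it is bounded in $L^{7/4}$. For each $k$ there are at most $2mL$ terms. Grouped by $k$, they form martingale differences in reversed time. By \eqref{mart}, the class has $L^{7/4}$ norm at most $Kn^{4/7}mL$.

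\emph{Class 3: all remaining terms.} Here the four factors are independent. Two such terms are orthogonal unless the indices $i,j,j+h$ of one all belong to the $L+3$ indices on which the other depends. Each term is thus correlated with at most $(L+3)^3$ terms. The class has $L^2$ norm at most $Kn\sqrt m\,L^{3/2}$.

Altogether $W=\OP(L^{3/2}+Lm^{1/14})$, which is $\oP(m^{1/4})$ because $m>\sqrt n$.

\step{(iii) $T/\sqrt{2m}\law\mathcal N(0,1)$.}
We use a martingale argument as in Hong (1996), preceded by truncations because $\xi_t=s_t/\sigma$ has only two moments. We have
\[
T=\frac2n\sum_{h\le m}\ \sum_{h<v<t\le n}\xi_t\xi_{t-h}\xi_v\xi_{v-h}=T_>+T_=+T_<,
\]
where the three parts correspond to $v>t-h$, $v=t-h$ and $v<t-h$.

The monomials in $T_>$ are orthonormal and number at most $nm^2$. Hence $\|T_>\|_2\le2m/\sqrt n=o(\sqrt m)$.

Next, $T_==(2/n)\sum_v\xi_v^2\sum_h\xi_{v+h}\xi_{v-h}$. The inner sum is independent of $\xi_v$ and has $L^2$ norm at most $\sqrt m$. So the part with $|\xi_v|>b$ has $L^1$ norm at most $2\sqrt m\,\E[\xi_0^2\mathbf 1_{|\xi_0|>b}]$. In the part with $|\xi_v|\le b$, two distinct terms differ in their largest or smallest index and are orthogonal. This part has $L^2$ norm at most $2b^2\sqrt{m/n}$. Letting $n\to\infty$ and then $b\to\infty$ gives $T_==\oP(\sqrt m)$.

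The monomials in $T_<$ have distinct sets of four indices, and their number is $\sum_h\binom{n-2h}2\sim mn^2/2$. Replacing each $\xi_t$ by a standardized truncation $\xi_t^\circ$ changes $T_<$ by a variable with second moment at most $4m\{1-(\E\xi_0\xi_0^\circ)^4\}$. The factor in braces can be made arbitrarily small, so we may assume that $\xi_t$ is bounded. Write
\[
T_<=\frac2n\sum_t\xi_tN_t,\qquad N_t=\sum_{h\le m}\xi_{t-h}\sum_{h<v<t-h}\xi_v\xi_{v-h}.
\]
Three applications of the second inequality in \eqref{mart} give $\E N_t^4\le K(mn)^2$. Hence $\sum_t\E(\xi_tN_t)^4=o\{(mn^2)^2\}$, which is Lyapunov's condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices to show that the conditional variance satisfies $\sum_tN_t^2=\{1+\oP(1)\}mn^2/2$.

Let $R_{h,t}=\sum_{h<v<t-m}\xi_v\xi_{v-h}$ and $\tilde N_t=\sum_h\xi_{t-h}R_{h,t}$. As $\E(N_t-\tilde N_t)^2\le m^2=o(mn)$, we may replace $N_t$ by $\tilde N_t$. We have $\E[\tilde N_t^2\mid\F_{t-m-1}]=\sum_hR_{h,t}^2$. The differences $\tilde N_t^2-\sum_hR_{h,t}^2$ are therefore uncorrelated at distances larger than $m$. Their sum has second moment at most $Knm(mn)^2=o\{(mn^2)^2\}$.

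Finally, expand the squares in $\sum_hR_{h,t}^2$. The diagonal part has standard deviation at most $Km\sqrt n$. The off-diagonal part has $L^2$ norm at most $Kn\sqrt m$, by the three counts just made for $T$. Both bounds are $o(mn)$ uniformly in $t$, and $\sum_t\sum_h\E R_{h,t}^2\sim mn^2/2$. This proves the claim.\qed

\subsection{Proof of Theorem \ref{th:range}}

Bounded lags are covered by Theorem \ref{th:unif}, so let $m\to\infty$ with $m=o(n)$. Put $z_t=s_t^2$; in this subsection a bar denotes the sample mean. By \eqref{simple},
\begin{equation}\label{diff}
Q_m-Q_m^*=\hat\sigma^{-4}\Lambda+\oP(\sqrt m),\qquad
\Lambda=\frac1n\sum_{h\le m}\sum_{t=h+1}^nz_tz_{t-h}-m\bar z^2 .
\end{equation}
Let $P(x,y)=n^{-1}\sum_{h\le m}\sum_{t=h+1}^nx_ty_{t-h}$. For any constant $\theta$ and $y_t=z_t-\theta$, direct expansion gives
\begin{equation}\label{Lambda}
\Lambda=-\theta^2\frac{m(m+1)}{2n}-\frac\theta n\sum_{h\le m}\sum_{t\le h}(y_t+y_{n+1-t})+P(y,y)-m\bar y^2 .
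\end{equation}

\step{(i) Proof of (a) and (b).}
If $r=4$ the lags are bounded. Otherwise let $b=r/4\in(1,5/4]$, with $r=5$ in case (a), and take $\theta=\sigma^2$. The $y_t$ are iid, centred and in $L^b$. The second term of \eqref{Lambda} is $\oP(m^2/n)$ by the law of large numbers in $L^1$.

If $x_t$ and $x_t^\circ$ are centred functions of $\eta_t$, two applications of \eqref{mart} give
\[
\|P(x,x^\circ)\|_b\le K\|x_0\|_b\|x_0^\circ\|_b\,(nm)^{1/b}/n,
\]
and the same bound holds with $2$ in place of $b$. Split $y_t$ into a bounded centred part and a centred part with small $L^b$ norm. This yields $P(y,y)=\oP\{(nm)^{1/b}/n\}$. By the Marcinkiewicz--Zygmund law, $m\bar y^2=\oP(mn^{2/b-2})$, and $mn^{2/b-2}\le(nm)^{1/b}/n$.

Now $(nm)^{1/b}/n=O(\sqrt m)$ exactly when $m=O(n^\nu)$ with $\nu=(2b-2)/(2-b)=(2r-8)/(8-r)$. For $r=5$ this exponent is $2/3$. In this range,
\[
\frac{Q_m-m}{\sqrt{2m}}=\frac{Q_m^*-m}{\sqrt{2m}}-\frac{m^{3/2}}{\sqrt8\,n}+\oP(1).
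\]
With \eqref{goal}, this proves (b), the sufficiency in (a) and the shifted limit. If $m_n$ is not $o(n^{2/3})$, then $\lfloor cn^{2/3}\rfloor\le m_n$ along a subsequence for some $c>0$. The shifted limit then gives the necessity in (a).

\step{(ii) Proof of (c).}
Let $b=r/4$. Since $\nu<2/3$, we may decrease $m_n$ so that $m_n=o(n^{2/3})$ while $m_n/n^\nu$ remains unbounded. We choose a subsequence $n_k$, write $m_{(k)}=m_{n_k}$, and set
\[
\pi_k=(2n_km_{(k)})^{-1/2},\qquad H_k=\big(k\,n_k\sqrt{m_{(k)}}\big)^{1/2},\qquad H_0=4,\quad n_0=1 .
\]
Then $(\pi_kH_k^b)^2=\tfrac12k^b(m_{(k)}/n_k^\nu)^{b/2-1}$. We can therefore take $n_k$ recursively so large that $m_{(k)}\ge k$, $H_k>H_{k-1}$ and
\begin{equation}\label{sparse}
\pi_kH_k^b\le10^{-k},\qquad n_{k-1}\pi_k\le2^{-k},\qquad kH_{k-1}\le n_k^{1/10}.
\end{equation}

With probability $\pi_k$ let $\eta_t=\pm(1+\sqrt{H_k})^{1/2}$, with a symmetric sign. Then $z_t=H_k$, and we say that $t$ has level $k$. With the remaining probability let $\eta_t$ be uniform on $[-v,v]$, and say that $t$ has level $0$. Since $\sum_k\pi_k(1+\sqrt{H_k})\le2/9$, there is $v\in(0,\sqrt3)$ for which $\E\eta_t^2=1$. At level $0$ we have $z_t\le4$. The first bound in \eqref{sparse} gives $\E|\eta_t|^r<\infty$.

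Take $n=n_k$ and $m=m_{(k)}$, and let $k\to\infty$. The probability that some $t\le n$ has level above $k$ is at most $2^{-k}$. So we may replace $z_t$ in $\Lambda$ by zero at those levels. Let $\theta\le\sigma^2$ be the mean of the modified $z_t$. The first two terms of \eqref{Lambda} are $\OP(m^2/n)=\oP(\sqrt m)$.

Let $I_t$ be the indicator of level $k$. Write $y_t=x_t+x_t^\circ$ with $x_t=H_k(I_t-\pi_k)$. Both parts are centred, $|x_t^\circ|\le H_{k-1}$ and $\E x_t^2\le k\sqrt n$. The $L^2$ bound for $P$ and \eqref{sparse} give
\[
\|P(y,y)-P(x,x)\|_2\le K\sqrt{m/n}\,\big(H_{k-1}^2+H_{k-1}\sqrt k\,n^{1/4}\big)=o(\sqrt m).
\]
Likewise $\E[m\bar y^2]\le2(m/n)(H_{k-1}^2+k\sqrt n)=o(\sqrt m)$. It remains to study
\[
\frac{P(x,x)}{k\sqrt m}=\sum_{h,t}I_tI_{t-h}-\pi_k^2\sum_{h\le m}(n-h)-\pi_k\sum_{h,t}\{(I_t-\pi_k)+(I_{t-h}-\pi_k)\}.
\]
The first sum is an integer, and $\pi_k^2\sum_h(n-h)\to1/2$. The last term is centred, with variance at most $4\pi_k^3m^2n=2\pi_km\to0$. Hence
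\[
|\Lambda|/\sqrt m\ \ge\ k\{1/2-\oP(1)\}-\oP(1).
\]
By \eqref{diff} and \eqref{goal}, $|Q_m-m|/\sqrt m\to\infty$ in probability along the subsequence. Since $(\chi_m^2-m)/\sqrt m$ is tight, $\limsup_n\mathcal K_n(Q)\ge1/2$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bardet, J.-M., Boularouk, Y. and Djaballah, K. (2017). Asymptotic behavior of the Laplacian quasi-maximum likelihood estimator of affine causal processes. \emph{Electron. J. Stat.} 11. arXiv:1601.00155.

Ben, Y. and Jiang, F. (2020). A note on portmanteau tests for conditional heteroscedastic models. \emph{Econom. Lett.} 192.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003a). GARCH processes: structure and estimation. \emph{Bernoulli} 9.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003b). Asymptotics for GARCH squared residual correlations. \emph{Econometric Theory} 19.

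Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.

Boubacar Ma\"inassara, Y., Kadmiri, O. and Saussereau, B. (2022). Portmanteau test for the asymmetric power GARCH model when the power is unknown. \emph{Statist. Papers} 63, 755--793. Our citations refer to arXiv:1811.08769.

Boubacar Ma\"inassara, Y., Kadmiri, O. and Saussereau, B. (2024). Portmanteau test for a class of multivariate asymmetric power GARCH model. arXiv:2404.12685.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65.

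Carbon, M. and Francq, C. (2011). Portmanteau goodness-of-fit test for asymmetric power GARCH models. \emph{Austrian J. Statist.} 40.

Chen, M. and Zhu, K. (2015). Sign-based portmanteau test for ARCH-type models with heavy-tailed innovations. \emph{J. Econometrics} 189.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.

Ding, Z., Granger, C. W. J. and Engle, R. F. (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance} 1.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

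Hamadeh, T. and Zako\"ian, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. \emph{J. Statist. Plann. Inference} 141, 488--507.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64.

Hong, Y. and Lee, Y.-J. (2005). Generalized spectral tests for conditional mean models in time series with conditional heteroscedasticity of unknown form. \emph{Rev. Econom. Stud.} 72.

Li, W. K. and Mak, T. K. (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. \emph{J. Time Ser. Anal.} 15.

Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65.

Royer, J. (2021). Conditional asymmetry in Power ARCH$(\infty)$ models. MPRA Paper 109118.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27. arXiv:0906.5179.

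von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41.

Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599.

Zheng, Y., Li, W. K. and Li, G. (2018). A robust goodness-of-fit test for generalized autoregressive conditional heteroscedastic models. \emph{Biometrika} 105.

\endgroup
\end{document}
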